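\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

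\title{Reward-Noise Linearization: The Plug-in Approach Is Instance-Optimal for Discounted and Average-Reward RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize, for each individual MDP, the number of samples from a nonadaptive generative model needed to learn a near-optimal policy. Add to every reward an independent Gaussian whose variance is that of the optimal next-state value divided by $n$, and let $\fn$ be the scale of $n$ beyond which an optimal policy stays $\eps$-optimal with probability $1-\delta$. We prove that the discounted plug-in approach succeeds with $O(\fn)$ samples per state-action pair, and that every algorithm needs $\Omega(\fn)$ even on a statistically small neighborhood of the given MDP. Both statements hold up to a second-order term $O((1-\gamma)^{-2}\eps^{-1}\log(SA/\delta))$, which is unavoidable for the plug-in approach apart from its logarithm. The constants are absolute, and nothing is assumed about action gaps or uniqueness of the optimal policy. We obtain a corresponding characterization of the expected suboptimality in communicating average-reward MDPs. The main tool is a linearization theorem, which replaces sampling error in the transitions by independent noise in the rewards, even when there are far fewer samples per pair than states.
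\end{abstract}

\section{Introduction}

The plug-in approach to reinforcement learning (RL) with a generative model returns an optimal policy of the MDP formed from empirical transition frequencies. Completing a long line of work, \citet{ZC26} showed that it is minimax-optimal among nonadaptive methods up to absolute constants. A minimax rate, however, describes only the hardest MDP of a given size. A particular MDP may be much easier, because its bad actions have large gaps, because its transitions have low variance, or because its estimation errors average out or cancel between competing policies. How many samples does a given MDP require? Could a method designed for that MDP do substantially better than the plug-in approach?

Our first contribution answers these questions for discounted MDPs. We define an explicit complexity $\fn$, which measures how stable the optimal policy is under Gaussian perturbations of the rewards. Up to a second-order term, a constant multiple of $\fn$ samples per pair is sufficient for the plug-in approach and necessary for any algorithm in the local minimax sense. In particular, suppose that $n$ exceeds the second-order term and that some algorithm, which may be tailored to the MDP, is $(\eps,\delta)$-correct with $n$ samples per pair on all nearby MDPs. Then the plug-in approach is $(\eps,\delta)$-correct with $O(n)$ samples per pair. No logarithmic factor is lost, and maximizing $\fn$ over MDPs recovers the sharp minimax rate.

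Our second contribution is the average-reward counterpart. The relevant quantity is now the expected increase of the optimal gain under the same perturbation. It bounds the expected suboptimality of the undiscounted plug-in approach from above and the local minimax risk from below, again up to constants and a lower-order term. As a by-product, this parameter-free method needs only $O((H\eps^{-2}+D\eps^{-1})\log(SA/\delta))$ samples per pair, where $H$ is the optimal bias span and $D$ is the diameter. The previous bound was $O(D\eps^{-2}\log(SA/\delta))$.

Our third contribution is the technique behind these results, which we call \emph{reward-noise linearization}. We show that the plug-in policy is nearly optimal for the \emph{true} transition kernel when the rewards are perturbed by independent mean-zero noise. The error is of lower order and depends only logarithmically on the number of states. Values are linear in the rewards, so convexity can then be used to compare the plug-in approach with all other algorithms.

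\section{Notation and Problem Setup}

The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences. Products, powers, absolute values and inequalities of vectors are entrywise, and scalars are identified with constant vectors. We write $\|f\|=\max_i|f(i)|$ and $\spn(f)=\max f-\min f$. For random vectors, $X\preceq Y$ means that $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$. Given a failure probability $\delta$, we set
\[
\ell:=\log(2SA/\delta).
\]

\paragraph{MDPs}
We fix an MDP with state space $\cS$ of size $S\ge2$, action space $\cA$ of size $A$, transition kernel $P\in\R^{SA\times S}$ and known rewards $r\in[0,1]^{SA}$. Policies are stationary and may be randomized. For $u\in\R^{SA}$ let $u_\pi(s)=\sum_a\pi(a\mid s)u(s,a)$. A vector $f\in\R^S$ is also regarded as a vector in $\R^{SA}$ that does not depend on the action. For a kernel $Q$, let
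\[
\Var_Q[f]:=Qf^2-(Qf)^2,\qquad q^Q_f(s,a):=Q_{sa}(f-f(s))^2\ \ge\ \Var_Q[f](s,a).
\]
The diameter $\diam(Q)$ is the maximum, over pairs of states, of the least expected time to travel from the first to the second. If $Qf-f\le b$ for a scalar $b>0$, then optional stopping gives
\begin{equation}\label{eq:span}
\spn(f)\le b\,\diam(Q).
\end{equation}

\paragraph{Discounted MDPs}
For $\gamma\in(0,1)$ let $L:=1/(1-\gamma)$, and let $V^\pi$ and $V^\star$ be the usual value functions. A policy is $\eps$-optimal if $V^\pi\ge V^\star-\eps$. We put $h:=V^\star$ and define the gaps $\Delta:=h-r-\gamma Ph\ge0$.

\paragraph{Average-Reward MDPs}
The case $\gamma=1$ refers to the average-reward criterion, for which we always assume $D:=\diam(P)<\infty$. Let $\rho^\pi\in\R^S$ be the gain of $\pi$ and let $\rho^\star$ be the optimal gain, which is a scalar. We put $h:=\lim_{\gamma\uparrow1}(V^\star_\gamma-\rho^\star/(1-\gamma))$, the optimal bias, and $\Delta:=\rho^\star+h-r-Ph\ge0$. A policy is bias-optimal if $\|V^\star_\gamma-V^\pi_\gamma\|\to0$ as $\gamma\uparrow1$. See \citet{Put94} for these standard notions.

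\paragraph{Occupancies}
The occupancy of $\pi$ from $s$ under a kernel $Q$ is the distribution $x=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(S_t,A_t)$ on $\cS\times\cA$. When $\gamma=1$ it is the limit of this expression. Under $P$ we denote it by $x^\pi_s$. The number $\ip{x}{r}$ is the normalized value or the gain, and we write $J^\star$ for $(1-\gamma)V^\star$ or $\rho^\star$ accordingly. For every $f\in\R^S$,
\begin{equation}\label{eq:flow}
\ip{x}{f-\gamma Qf}=(1-\gamma)f(s).
\end{equation}
Taking $f=h$, which amounts to reward shaping \citep{NHR99}, gives
\begin{equation}\label{eq:shape}
\ip{x}{r}=J^\star(s)+\ip{x}{\gamma(Q-P)h-\Delta}.
\end{equation}
In particular, $\ip{x_s^\pi}{\Delta}$ is the normalized suboptimality of $\pi$ at $s$. We fix a deterministic optimal policy $\pi^\star$ and write $x^\star_s$ for its occupancy. Finally, let $H:=\spn(h)$. Under both criteria $Ph-h\le1$ and $(1-\gamma)H\le1$, and $H\le\diam(P)$ by \eqref{eq:span}.

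\subsection{Sampling Model}

Fix a design $k:\cS\times\cA\to\{1,2,\dots\}$. At \emph{sample size $n$}, the learner receives $n\,k(s,a)$ samples from each row $P_{sa}$, all independent. The usual model is $k\equiv1$. Let $\Phat$ be the kernel of empirical frequencies, with value functions $\Vhat^\pi$ and $\Vhat^\star$. An algorithm is any map, possibly randomized, from the samples to a policy. Define
\[
\sigma:=\gamma\sqrt{\Var_P[h]/k}\ \in\R^{SA},
\]
and let $Z\in\R^{SA}$ denote a standard Gaussian vector.

No lower bound can hold at a single MDP, since an algorithm may ignore the data and output $\pi^\star$. We therefore use the neighborhoods
\[
\cN(\theta):=\Big\{\text{kernels }Q:\ \tfrac12P\le Q\le\tfrac32P,\quad \chi^2(Q_{sa}\,\|\,P_{sa})\le\frac{\theta}{2k(s,a)}\ \text{ for all }s,a\Big\},
\]
with the rewards held fixed. On $\cN(\ell/n)$, each next-state expectation moves by at most $\sqrt\ell$ standard errors, which is the width of simultaneous confidence intervals for $SA$ means.

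\section{Related Work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Reference & Task & Sampling & Notion of optimality\\
\midrule
\citet{ZC26} & $\eps$-optimal policy & Nonadaptive & Minimax, up to constants\\
\citet{KXWJ21} & Estimating $Q^\star$ & Nonadaptive & Local, up to logs, large $n$\\
\citet{AMP21} & Optimal policy & Adaptive & Relaxed bound as $\delta\to0$\\
\textbf{Theorems \ref{thm:upper} and \ref{thm:lower}} & $\eps$-optimal policy & Nonadaptive & \textbf{Local, up to constants}\\
\bottomrule
\end{tabular}
\caption{\textbf{Optimality guarantees for discounted MDPs.} Our guarantee applies at all sample sizes $n\ge L^2\ell/\eps$.}
\label{tab:related}
\end{table}

\paragraph{Minimax analyses}
The discounted plug-in approach was analyzed by \citet{AMK13}, \citet{AKY20}, \citet{LWCC24} and \citet{ZC25a}. \citet{ZC26} obtained the sharp per-pair rates $L^3\ell/\eps^2$ for the discounted problem and $D\ell/\eps^2$ for the undiscounted plug-in approach. They also obtained the average-reward rate $H\ell/\eps^2$ when a span bound is known. Without that knowledge, the latter rate is available up to further logarithms \citep{ZC25b}.

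\paragraph{Instance-dependent analyses}
Table \ref{tab:related} lists the closest results. \citet{KPRWJ21} and \citet{KXWJ21} establish local minimax optimality for policy evaluation and for estimating $Q^\star$, in the tradition of \citet{CL15}. Estimating values can be much harder than choosing a good policy, so these results do not determine the complexity of policy learning. For policy learning there are bounds in terms of gaps and variances \citep{ZKB19,WSJ22}, variances along an optimal policy \citep{YW21}, differences between policies \citep{NWRJ24}, and margin conditions \citep{HKU21}. \citet{AMP21} give an instance-wise lower bound for exact identification, and an algorithm that asymptotically attains a relaxation of it. We are not aware of a previous finite-sample characterization of policy learning for general MDPs that is tight up to constants.

\paragraph{Bandits and treatment choice}
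The two terms in our complexity have the form of the Gaussian width and the radius used by \citet{KJKJ20} for linear bandits. Their lower bound involving the width concerns the nonadaptive maximum likelihood estimator, whereas ours covers every decision rule under a fixed design. Local asymptotic optimality of plug-in treatment rules is due to \citet{HP09}. \citet{Xiao21} show that pointwise instance optimality is impossible already for batch bandits.

\section{Main Results}

\subsection{Discounted MDPs}

Let $\gamma<1$, $\eps\in(0,L]$ and $\delta\in(0,1/100]$, and put $\beps:=(1-\gamma)\eps$. For $v\in\R^{SA}$ define
\[
\Psi(v):=\max_{s,\pi}\ \frac{\ip{x^\pi_s-x^\star_s}{v}}{\ip{x^\pi_s}{\Delta}+\beps}.
\]
The function $\Psi$ is nonnegative, convex and positively homogeneous. We have $\Psi(v)\le1$ exactly when $\pi^\star$ remains $\eps$-optimal after the rewards are changed to $r+v$. The complexity of the MDP is
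\begin{equation}\label{eq:complexity}
\fn:=\fw^2+\fr^2\log(1/\delta),\qquad\text{where}\quad \fw:=\E\,\Psi(\sigma Z),\quad \fr:=\max_{\|z\|_2\le1}\Psi(\sigma z).
\end{equation}
Consider the least real $n$ at which $\pi^\star$ is $\eps$-optimal for the rewards $r+\sigma Z/\sqrt n$ with probability at least $1-\delta$. By Lemma \ref{lem:gauss}, it lies between $\fn/9$ and $3\fn$.

\begin{theorem}\label{thm:upper}
If $n\ge C(\fn+L^2\ell/\eps)$, then with probability at least $1-\delta$, every policy $\pihat$ with $\|\Vhat^\star-\Vhat^{\pihat}\|\le L/n$ is $\eps$-optimal.
\end{theorem}

Two simple bounds relate $\fn$ to familiar quantities. First, Lemma \ref{lem:variance} gives $\ip{x^\pi_s}{\sigma^2}\le3H$ for all $\pi$ and $s$. Hence $\Psi(\sigma z)\le2\sqrt{3H}\|z\|/\beps$ and
\[
\fn\le CHL^2\ell/\eps^2\le CL^3\ell/\eps^2 .
\]
Theorem \ref{thm:upper} thus contains the discounted policy guarantee of \citet{ZC26}, up to constants, for the whole range of $\eps$. Second, let $\mathsf A_v$ be the advantage function of $\pi^\star$ under rewards $v$. By \eqref{eq:flow} we have $\ip{x^\pi_s-x^\star_s}{v}=\ip{x_s^\pi}{\mathsf A_v}$, so
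\[
\fn\le C\ell\,\max_{s,a}\frac{\Var(\mathsf A_{\sigma Z}(s,a))}{(\Delta(s,a)+\beps)^2}.
\]
The theorem also covers exact identification. If $\Delta_{\min}$ is the least positive gap, then a deterministic $(\Delta_{\min}/2)$-optimal policy is optimal, so one takes $\eps=\Delta_{\min}/2$.

The second-order term in Theorem \ref{thm:upper} reflects a real bias of the plug-in approach.

\begin{proposition}\label{prop:example}
Let $k\equiv1$, $L\ge C$ and $\eps\le L/C$. There is an MDP with two actions and $O(L^2/\eps^2)$ states for which $\fn\le CL\ell$, and on which the plug-in policy fails to be $\eps$-optimal with probability at least $1/2$ whenever $L\le n\le cL^2/\eps$.
\end{proposition}

\subsection{Average-Reward MDPs}

Let $\gamma=1$, and let $\rho^\star(r')$ be the optimal gain under $P$ with rewards $r'$. Define
\[
G(t):=\E\,\rho^\star(r+t\sigma Z)-\rho^\star(r),\qquad \ell_n:=\log(2SAn).
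\]

\begin{theorem}\label{thm:avgupper}
Let $\pihat$ be bias-optimal for $\Phat$. For every $n$,
\[
\E\|\rho^\star-\rho^{\pihat}\|\le G\Big(\frac{12}{\sqrt n}\Big)+C\Big(\frac{D\ell_n}{n}\Big)^{3/4}.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\rho^\star-\rho^{\pihat}\|\le C\Big(\sqrt{\frac{H\ell}{n}}+\frac{D\ell}{n}\Big).
\]
\end{theorem}

\citet{ZC26} leave open whether the span-based rate can be attained without prior knowledge and without an extra $\log\log n$ term. The second bound shows that the plug-in approach does so once $n\ge D^2\ell/H$.

\subsection{Sample Complexity Lower Bounds}

In the following results the algorithm may depend on $P$ and on all other parameters. It is run on samples from an unknown kernel $Q$ near $P$. We begin with the discounted case, with $\eps$ and $\delta$ as in Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
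There is an absolute constant $C_0$ with the following property. Suppose that $\fn\ge C_0L^2\ell/\eps$ and $n\le\fn/C_0$. Then for every algorithm with sample size $n$ there is a kernel $Q\in\cN(C_0\ell/\fn)$ under which, with probability greater than $\delta$, the output is not $\eps$-optimal for $Q$.
\end{theorem}

Call an algorithm \emph{correct} on a kernel if its output is $\eps$-optimal for that kernel with probability at least $1-\delta$.

\begin{corollary}[Instance optimality]\label{cor:optimal}
Let $n\ge L^2\ell/\eps$. If some algorithm with sample size $n$ is correct on every kernel in $\cN(\ell/n)$, then the plug-in approach with sample size at least $Cn$ is correct on $P$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} rules out $\fn\ge C_0n$, so Theorem \ref{thm:upper} applies.
\end{proof}

The corollary can be applied to each member of an arbitrary class of MDPs, such as one defined by variances, gaps or margin conditions. Above the second-order threshold, the plug-in approach therefore attains on that class the minimax sample complexity of its slight enlargement, up to a constant and without being told the class.

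\begin{theorem}\label{thm:avglower}
Let $\gamma=1$ and $n\ge CD\ell_n$. For every algorithm with sample size $n$ and every state $s$, there is a kernel $Q\in\cN(\ell_n/n)$ under which the output $\pihat$ satisfies
\[
\E\big[\rho^\star_Q-\rho^{\pihat}_Q(s)\big]\ge\frac12\,G\Big(\frac1{18\sqrt n}\Big)-C\Big(\frac{D\ell_n}{n}\Big)^{3/4}.
\]
\end{theorem}

By Theorem \ref{thm:avgupper}, the plug-in approach with a constant factor more samples has at most twice this local minimax risk, plus the remainder. No restriction is placed on the mixing time of $\pihat$.

\section{Proof Ideas}

\subsection{Noisy Rewards}
Suppose for a moment that $P$ is known and the rewards are observed with error $\xi$. A policy can look better than $\pi^\star$ from $s$ only if $\ip{x^\pi_s-x^\star_s}{\xi}\ge\ip{x^\pi_s}{\Delta}$. The plug-in policy is therefore $\eps$-optimal whenever $\Psi(\xi)\le1/2$.

Conversely, perturb the rewards by a Gaussian vector $v$ whose scale is a small fraction of the noise level. The data then hardly separate $v$ from $-v$, so a correct algorithm must output a policy that is good for both. The advantage of a fixed policy over $\pi^\star$ is affine in $v$ and nonpositive at $v=0$, so it cannot be positive at both $v$ and $-v$. It follows that $\pi^\star$ itself is nearly optimal at $v$. Thus learnability forces $\Psi(v)$ to be bounded.

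\subsection{Linearization}
When $n\ll S$, the rows of $\Phat$ may be nearly singular with respect to those of $P$, so occupancies under the two kernels need not be close. However, the empirical Bellman equation differs from the true Bellman equation with rewards $r+\gamma(\Phat-P)h$ only through the term $\gamma(\Phat-P)W$, where $W=\Vhat^\star-h$. This term is a product of two small quantities.

We control it with the absorbing MDPs of \citet{AKY20}. The bracketing method of \citet{ZC26} rests on the monotonicity of a Bellman residual in the absorbing parameter. We use the same monotonicity pointwise: the possible vectors $W-W(s)$ form a totally ordered family, over which uniform concentration costs only a constant. We then apply a total-variance argument in the style of \citet{AMK13} to $W$, in place of a value function.

\subsection{Lower Bounds}
The actual samples are not Gaussian, and a normal approximation in total variation would accumulate error over the $SA$ rows. Instead, we couple the posterior with a Gaussian vector that is independent of the data, so that their difference is dominated in convex order by the score.

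The average-reward case has a further difficulty. The occupancy of a slowly mixing policy can change drastically within the neighborhood, so its gain cannot be linearized. Integration by parts reduces the problem to the sensitivity of each coordinate of the occupancy to its own transition row, and Kac's formula bounds this uniformly over policies.

\section{Error Decomposition}

The results of this section are deterministic and hold for all $\gamma\in(0,1]$.

\begin{lemma}\label{lem:variance}
Let $x$ be an occupancy of $\pi$ under $Q$. If $(Qf-f)_\pi\le u_\pi$ for some $u\ge0$, then
\[
\ip{x}{q^Q_f}\le(1-\gamma)\spn(f)^2+2\spn(f)\ip{x}{u}.
\]
\end{lemma}
\begin{proof}
Shift $f$ so that $-\spn(f)\le f\le0$. Expanding the square gives
\begin{equation}\label{eq:square}
q^Q_f=(Qf^2-f^2)+2|f|\,(Qf-f).
\end{equation}
By \eqref{eq:flow}, $\ip{x}{Qf^2-f^2}=(1-\gamma)(\ip{x}{Qf^2}-f(s)^2)\le(1-\gamma)\spn(f)^2$, where $s$ is the initial state. The factor $|f|$ does not depend on the action, so the hypothesis bounds the second term.
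\end{proof}

\begin{lemma}\label{lem:first}
Let $H\theta\le1$ and $b^Q:=\sqrt{\theta q^Q_h}+H\theta$. If $|(Q-P)h|\le b^Q$, then every occupancy $x$ under $Q$ satisfies $\ip{x}{b^Q}\le8\sqrt{H\theta}$. In particular, this holds for $Q=P$.
\end{lemma}
\begin{proof}
Put $a=\ip{x}{b^Q}$. Since $Qh-h\le1+b^Q$, Jensen's inequality and Lemma \ref{lem:variance} give
\[
a\le\sqrt{\theta(3H+2Ha)}+H\theta\le\sqrt{3H\theta}+a/2+2H\theta .
\]
Rearrange and use $H\theta\le\sqrt{H\theta}$.
\end{proof}

The next lemma carries a Bellman inequality from one kernel to another.

\begin{lemma}\label{lem:transfer}
Let $\eta,B,\theta>0$ satisfy $B\theta\le\eta/64$, and put $\beta=\sqrt{B\eta\theta}$ and $\lambda=\theta/\beta$. Let $Q,Q'$ be kernels, $v\in\R^{SA}$, $W\in\R^S$ and $w\in\R$. Write $g=v-\Delta$ and $\omega=(1-\gamma)W+w$. Suppose that
\begin{enumerate}
\item[(i)] $\ip{x}{|v|}\le\eta$ for every occupancy $x$ under $Q$;
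\item[(ii)] $\spn(W)\le B$ and $\|\omega\|\le\eta$;
\item[(iii)] $|(Q'-Q)W|\le\lambda q^Q_W+\theta/\lambda$.
\end{enumerate}
Let $\pi$ be a policy with residual $R:=W+w-(g+\gamma Q'W)_\pi\ge0$, and let $x$ be its occupancy from $s$ under $Q$. Then
\[
\omega(s)-22\beta-2\|R\|\le\ip{x}{g}\le\omega(s)+22\beta.
\]
\end{lemma}
\begin{proof}
Let $e=|(Q'-Q)W|$, $\bar e=\ip{x}{e}$ and $d=\ip{x}{\Delta}$. By \eqref{eq:flow},
\begin{equation}\label{eq:sandwich}
\omega(s)-\|R\|-\bar e\le\ip{x}{g}\le\omega(s)+\bar e.
\end{equation}
The definition of $R$ gives
\[
(QW-W)_\pi=\big(Q\omega+\gamma(Q-Q')W-g\big)_\pi-R\le(\eta+e+|v|+\Delta)_\pi .
\]
Also $(1-\gamma)\spn(W)=\spn(\omega)\le2\eta$. Lemma \ref{lem:variance} therefore yields $\ip{x}{q^Q_W}\le B(6\eta+2\bar e+2d)$. Since $\lambda B=\beta/\eta\le1/8$ and $\theta/\lambda=\beta$, assumption (iii) implies
\begin{equation}\label{eq:self}
\bar e\le7\beta+\frac{2\beta}{\eta}(\bar e+d).
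\end{equation}

For the upper bound, if $d>2\eta$ then $\ip{x}{g}<-\eta\le\omega(s)$. Otherwise \eqref{eq:self} gives $\bar e\le11\beta+\bar e/4$, so $\bar e\le15\beta$ and \eqref{eq:sandwich} applies.

For the lower bound, \eqref{eq:sandwich} gives $d\le\eta-\ip{x}{g}\le2\eta+\|R\|+\bar e$. Substituting into \eqref{eq:self} yields $\bar e\le11\beta+\bar e/2+\|R\|/4$. Hence $\bar e\le22\beta+\|R\|/2$, and \eqref{eq:sandwich} finishes the proof.
\end{proof}

\section{Concentration Inequalities}

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $\nu^2$, exceeds $\nu\sqrt{2y}+by/3$ with probability at most $e^{-y}$ \citep{BLM13}.

\subsection{Totally Ordered Families}

\begin{lemma}\label{lem:chain}
Let $\hat p$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $\cS$. Let $\cF\subseteq[-B,B]^S$ be totally ordered under entrywise comparison, and let $0<\lambda\le1/B$. With probability at least $1-\delta$,
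\[
|(\hat p-p)f|\le\lambda\,pf^2+\frac{C\log(2/\delta)}{\lambda m}\qquad\text{for all }f\in\cF .
\]
\end{lemma}
\begin{proof}
The positive parts of the members of $\cF$ are totally ordered, as are the negative parts, and $f^2=f_+^2+f_-^2$. It thus suffices to treat nonnegative functions with failure probability $\delta/2$. For $\nu>0$ let $X_\nu=\sup\{|(\hat p-p)f|:f\in\cF,\ pf^2\le\nu^2\}$.

Divide the functions in this supremum into $j$ groups, according to which of $j$ equal subintervals of $[0,\nu^2]$ contains $pf^2$. Each nonempty group lies between its pointwise infimum $f_0$ and supremum $f_1$. Both are limits of members of the group, so
\[
p(f_1-f_0)^2\le pf_1^2-pf_0^2\le\nu^2/j.
\]
The class therefore has an envelope of $L_2(p)$ norm at most $\nu$, and it is covered by $N(\alpha)\le2+\nu^2/\alpha^2$ brackets of $L_2(p)$ size $\alpha$. The bracketing maximal inequality \citep[Theorem 2.14.2]{VW96} gives
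\[
\E X_\nu\le\frac C{\sqrt m}\int_0^\nu\sqrt{1+\log N(\alpha)}\,d\alpha\le\frac{C\nu}{\sqrt m}.
\]
Talagrand's inequality \citep[Theorem 12.5]{BLM13} gives $X_\nu\le2\E X_\nu+C(\nu\sqrt{y/m}+By/m)$ with probability at least $1-e^{-y}$.

Put $y_0=\log(4/\delta)$. For $j\ge0$, apply these bounds with $\nu_j^2=2^jy_0/(\lambda^2m)$ and $y=(j+1)y_0$. With probability at least $1-\delta/2$, for all $j$,
\[
X_{\nu_j}\le C\big(\sqrt{2^j(j+1)}+j+1\big)\frac{y_0}{\lambda m}\le(2^{j-1}+C)\frac{y_0}{\lambda m}.
\]
Given $f$, choose the least $j$ with $pf^2\le\nu_j^2$. Either $j=0$ or $2^{j-1}y_0/(\lambda m)\le\lambda pf^2$, which proves the claim.
\end{proof}

\subsection{Gaussian Domination}

If $Z_1$ is standard normal and $z\ge0$, then Jensen's inequality gives
\begin{equation}\label{eq:tail}
\Prob(|Z_1|>z)=e^{-z^2/2}\,\E e^{-z|Z_1|}\ge e^{-z^2/2-z\sqrt{2/\pi}}\ge\tfrac23e^{-z^2}.
\end{equation}
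The next proof uses a standard tail comparison argument \citep[Chapter 4]{LT91}.

\begin{lemma}\label{lem:dominate}
Let $X\in\R^{SA}$ have independent coordinates. Suppose each $X_i$ is a sum of independent centered variables, bounded in absolute value by $b$ and with total variance at most $\nu_i^2$. Then $X\preceq6\nu Z+3bZ|Z|$.
\end{lemma}
\begin{proof}
By independence, the coordinates can be replaced one at a time. Let $U$ be the difference of $X_i$ and an independent copy, and let $Y=2\nu_iZ_i+bZ_i|Z_i|$. Bernstein's inequality gives $\Prob(|U|>2\nu_iz+bz^2)\le2e^{-z^2}$. By \eqref{eq:tail}, the tail of $|U|$ is at most three times that of $|Y|$.

Let $I$ be an independent Bernoulli variable with mean $1/3$. Then $IU$ and $Y$ are symmetric and $|IU|$ is stochastically smaller than $|Y|$. For convex $\phi$, the sum $\phi(u)+\phi(-u)$ is nondecreasing in $|u|$, so $IU\preceq Y$. Two applications of Jensen's inequality now give $X_i\preceq U\preceq3IU\preceq3Y$.
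\end{proof}

\subsection{Empirical Diameter Bound}

For uniform sampling, a bound of the following kind appears in \citet{ZC26}. We give a direct proof for general designs.

\begin{lemma}\label{lem:diameter}
If $\diam(P)=D<\infty$ and $n\ge CD\ell$, then $\diam(\Phat)\le3D$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Fix a target state. Let $f\in[0,D]^S$ be the vector of least expected hitting times, attained by a deterministic policy $\pi$, and let $\phi=f-f^2/(4D)\in[0,3D/4]^S$. At each pair $(s,\pi(s))$ with $s$ not the target, $Pf-f=-1$, and so
\[
P\phi-\phi=\Big(1-\frac f{2D}\Big)(Pf-f)-\frac{q^P_f}{4D}\le-\frac12-\frac{q^P_f}{4D}.
\]
Moreover $\Var_P[\phi]\le q^P_\phi\le q^P_f$. Bernstein's inequality and a union bound over $s$ and the target give $(\Phat-P)\phi\le q^P_f/(4D)+CD\ell/n$ at all these pairs. For $n$ as in the statement, $\Phat\phi-\phi\le-1/4$ there. By optional stopping, $\pi$ reaches the target under $\Phat$ in expected time at most $3D$.
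\end{proof}

\section{Proofs of Main Results}

Let $\xi:=\gamma(\Phat-P)h$. Its coordinates are independent and centered, and Lemma \ref{lem:dominate} gives
\begin{equation}\label{eq:xi}
\xi\preceq\frac{6\sigma Z}{\sqrt n}+\frac{3H}{n}Z|Z|.
\end{equation}
Say that a policy $\pihat$ is \emph{$\zeta$-good for $v$} if
\[
\ip{x^{\pihat}_s}{v-\Delta}\ge\max_\pi\ip{x^\pi_s}{v-\Delta}-\zeta\qquad\text{for all }s.
\]
By \eqref{eq:shape}, this means that its normalized suboptimality is at most $\zeta$ under the true kernel $P$ and the rewards $r+v$.

\begin{theorem}[Reward-noise linearization]\label{thm:linear}
Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $\gamma<1$ and $n\ge CL\ell$, then every $\pihat$ with $\|\Vhat^\star-\Vhat^{\pihat}\|\le L/n$ is $(CL\ell/n)$-good for $\xi$.
\item[(b)] If $\gamma=1$ and $n\ge CD\ell$, then every bias-optimal policy for $\Phat$ is $\zeta$-good for $\xi$, where
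\[
\zeta=C\min\big\{(D\ell/n)^{3/4},\ \sqrt{H\ell/n}+D\ell/n\big\}.
\]
In addition, $\ip{x^\pi_s}{|\xi|}\le C\sqrt{H\ell/n}$ for all $\pi$ and $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first work with $\gamma<1$ in both parts, and pass to the limit for (b) at the end. Let $\theta=C_1\ell/n$ for a large absolute constant $C_1$. Choose
\[
\text{in (a):}\quad\eta=8\sqrt{L\theta},\ \ B=2L\eta;\qquad\qquad
\text{in (b):}\quad\eta=8\sqrt{H\theta}+256D\theta,\ \ B=4D.
\]
The assumptions on $n$ ensure $H\theta\le1$ and $B\theta\le\eta/64$. Let $\beta$ and $\lambda$ be as in Lemma \ref{lem:transfer}. We verify its hypotheses for $Q=P$, $Q'=\Phat$, $v=\xi$, $w=0$ and $W=\Vhat^\star-h$. Each of the four events used below is given failure probability $\delta/4$.

\emph{Hypothesis (i).} Bernstein's inequality and a union bound give $|\xi|\le b^P$. By Lemma \ref{lem:first}, $\ip{x^\pi_s}{|\xi|}\le8\sqrt{H\theta}\le\eta$.

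\emph{Hypothesis (ii).} The empirical Bernstein inequality \citep[Theorem 4]{MP09} and a union bound give
\[
|(\Phat-P)h|\le\sqrt{C\Var_{\Phat}[h]\,\ell/n}+CH\ell/n\le b^{\Phat}.
\]
By \eqref{eq:shape}, $\omega(s)$ is the maximum of $\ip{x}{\xi-\Delta}$ over occupancies from $s$ under $\Phat$. We have $\Delta\ge0$, with equality on the actions of $\pi^\star$. Lemma \ref{lem:first} therefore gives $\|\omega\|\le\eta$. In (a) it follows that $\spn(W)\le2L\eta$. In (b), Lemma \ref{lem:diameter} and \eqref{eq:span} give $\spn(W)\le3D+D$.

\emph{Hypothesis (iii).} Fix $(s,a)$. For $u\in[0,L]$, let $\Vhat^{(u)}$ be the optimal value of the empirical MDP after $s$ is made absorbing with reward $(1-\gamma)u$. These vectors do not depend on the samples at $s$. They satisfy $\Vhat^{(u)}(s)=u$ and $\|\Vhat^{(u)}-\Vhat^{(u')}\|\le|u-u'|$, and $\Vhat^{(u)}=\Vhat^\star$ when $u=\Vhat^\star(s)$ \citep[Lemmas 7 and 8]{AKY20}. By the Lipschitz property, every coordinate of
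\[
f_u:=\Vhat^{(u)}-u-h+h(s)
\]
is nonincreasing in $u$. Condition on the samples at the other states, and apply Lemma \ref{lem:chain} to $\{f_u:\|f_u\|\le B\}$ with failure probability $\delta/(4SA)$. When (ii) holds, this family contains $W-W(s)$. A union bound over $(s,a)$ gives (iii).

The residual of a policy $\pi$ is $R=\Vhat^\star-(r+\gamma\Phat\Vhat^\star)_\pi$, which satisfies $0\le R\le\Vhat^\star-\Vhat^\pi$. By Lemma \ref{lem:transfer}, every policy $\pihat$ is
\begin{equation}\label{eq:good}
\big(44\beta+2\|\Vhat^\star-\Vhat^{\pihat}\|\big)\text{-good for }\xi .
\end{equation}
In (a) we have $\beta\le12L\theta$, which proves the claim.

In (b) we have both $\beta\le\eta/8$ and $\beta\le C(D\theta)^{3/4}$. Take a sequence $\gamma_j\uparrow1$. By the reverse Fatou lemma, with probability at least $1-\delta$, both \eqref{eq:good} and the bound $\ip{x^\pi_s}{|\xi|}\le8\sqrt{H\theta}$ hold for infinitely many $j$. The occupancies, $\xi$, $\Delta$ and $H$ converge to their average-reward versions, and $\|\Vhat^\star-\Vhat^{\pihat}\|\to0$ for bias-optimal $\pihat$. Passing to the limit proves (b).
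\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Theorem \ref{thm:linear}(a), and Lemma \ref{lem:gauss}(b) together with \eqref{eq:xi}, each with failure probability $\delta/2$. Halving $\delta$ at most doubles $\fn$ and $\ell$. For $n$ as in the statement, we find that $\pihat$ is $(\beps/3)$-good for $\xi$ and that
\[
\Psi(\xi)\le C\Big(\sqrt{\fn/n}+\frac{H\ell}{n\beps}\Big)\le\frac13.
\]
Fix $s$ and let $d=\ip{x^{\pihat}_s}{\Delta}$. Comparing $\pihat$ with $\pi^\star$ gives
\[
d\le\ip{x^{\pihat}_s-x^\star_s}{\xi}+\beps/3\le(d+\beps)/3+\beps/3 .
\]
Hence $d\le\beps$.
\end{proof}

For the average-reward proofs, write
\[
F(v):=\rho^\star(r+v)-\rho^\star=\max_\pi\ip{x^\pi_s}{v-\Delta}.
\]
This does not depend on $s$. The function $F$ is convex and $1$-Lipschitz in $\|\cdot\|$, with $F(0)=0$ and $G(t)=\E F(t\sigma Z)$.

\begin{proof}[Proof of Theorem \ref{thm:avgupper}]
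Suboptimality never exceeds $1$, so we may assume that $n$ is large enough for Theorem \ref{thm:linear}(b). On its event, comparison with $\pi^\star$ gives
\[
\ip{x^{\pihat}_s}{\Delta}\le\ip{x^{\pihat}_s+x^\star_s}{|\xi|}+\zeta,
\]
which proves the second claim.

For the first claim take $\delta=1/n$. On the same event, for every $s$,
\[
\ip{x^{\pihat}_s}{\Delta}=\ip{x^{\pihat}_s}{2\xi-\Delta}-2\ip{x^{\pihat}_s}{\xi-\Delta}\le F(2\xi)-2F(\xi)+2\zeta .
\]
By convexity the right side is always nonnegative, and $\E F(\xi)\ge0$. Thus the expected suboptimality is at most $\E F(2\xi)+2\zeta+1/n$. Finally, \eqref{eq:xi} gives $\E F(2\xi)\le G(12/\sqrt n)+CH\ell_n/n$.
\end{proof}

\section{Conclusion}

Up to absolute constants and lower-order terms, the local difficulty of learning a policy from a nonadaptive generative model is determined by the stability of the MDP under Gaussian reward noise. The plug-in approach attains this limit on every instance. We do not know the best possible remainder in the average-reward case, or how far a bias correction can reduce the second-order term in the discounted case. Our results also leave open the instance complexity of adaptive sampling.

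\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:gauss}
Let $\gamma<1$ and $\delta\le1/100$.
\begin{enumerate}
\item[(a)] $\Prob(\Psi(\sigma Z)>\sqrt{3\fn})\le\delta$ and $\Prob(\Psi(\sigma Z)\ge\sqrt{\fn}/3)\ge10\delta$.
\item[(b)] If $X\preceq a\sigma Z+bZ|Z|$ for scalars $a,b\ge0$, then $\Psi(X)\le C(a\sqrt{\fn}+b\ell/\beps)$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=\log(1/\delta)\ge4$. The map $z\mapsto\Psi(\sigma z)$ is $\fr$-Lipschitz in the Euclidean norm. Gaussian concentration and the Gaussian Poincar\'e inequality \citep{BLM13} give
\[
\Prob\big(\Psi(\sigma Z)>\fw+\fr\sqrt{2y}\big)\le e^{-y},\qquad \Var(\Psi(\sigma Z))\le\fr^2.
\]
Taking $y=p$ proves the first claim in (a).

For the second, $\Psi(\sigma Z)$ is a maximum of linear functions of $Z$, one of which has standard deviation $\fr$. By \eqref{eq:tail}, it is at least $\fr\sqrt p/2$ with probability at least $\delta^{1/4}/3\ge10\delta$. By Cantelli's inequality, it is at least $\fw-\fr$ with probability at least $1/2$. Let $u$ be the larger of these two thresholds. Then $\fr\le u$, $\fw\le2u$ and $\fr\sqrt p\le2u$, so $\fn\le8u^2$.

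For (b), note that $\Psi^p$ is convex, $\Psi$ is subadditive, and $\Psi(v)\le2\|v\|/\beps$. Therefore
\[
\big(\E\Psi(X)^p\big)^{1/p}\le a\big(\E\Psi(\sigma Z)^p\big)^{1/p}+\frac{2b}{\beps}\big(\E\|Z\|^{2p}\big)^{1/p}\le C\big(a\sqrt{\fn}+b\ell/\beps\big).
\]
Markov's inequality for the $p$th moment completes the proof.
\end{proof}

The next lemma uses the synchronous coupling of diffusions; see, for example, \citet{HZ17}.

\begin{lemma}\label{lem:couple}
Let $z$ have density proportional to $\exp(\Lambda(z)-\|z\|_2^2/2)$, where $\nabla\Lambda$ is bounded and Lipschitz. Then $z$ can be coupled with a standard Gaussian vector $Z$ so that $z-Z\preceq\nabla\Lambda(z)$.
\end{lemma}
\begin{proof}
The law of $z$ is invariant for the diffusion $dz_u=(\nabla\Lambda(z_u)-z_u)\,du+\sqrt2\,d\mathsf B_u$, where $\mathsf B$ is a Brownian motion. Take a stationary version indexed by $u\in\R$. Apply variation of constants on $[-T,0]$ and let $T\to\infty$ to obtain
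\[
z_0=\int_{-\infty}^0e^u\,\nabla\Lambda(z_u)\,du+\sqrt2\int_{-\infty}^0e^u\,d\mathsf B_u .
\]
The last term is standard Gaussian, and we call it $Z$. The first term is an average of vectors that each have the law of $\nabla\Lambda(z)$, so Jensen's inequality applies.
\end{proof}

\section{Lower Bound Proofs}

\subsection{Construction}\label{sec:construction}

If $Q\in\cN(\theta)$, then the Cauchy--Schwarz inequality and $P\le2Q$ give, for every $f\in\R^S$,
\begin{equation}\label{eq:close}
|(Q-P)f|\le\sqrt{\theta\Var_P[f]/2}\le\sqrt{\theta\min\{q^P_f,\,q^Q_f\}} .
\end{equation}
Thus Lemma \ref{lem:first} applies to $Q$ whenever $H\theta\le1$. Also, hypothesis (iii) of Lemma \ref{lem:transfer} holds for every $W$, with the kernels $P$ and $Q$ in either order.

Fix a scale $t>0$. Let $\kappa:\R\to[-2\sqrt\ell,2\sqrt\ell]$ be a smooth function with $0\le\kappa'\le1$, bounded second derivative, and $\kappa(u)=u$ for $|u|\le\sqrt{2\ell}$. Call a pair $i=(s,a)$ \emph{active} if $\sigma_i>4tH\sqrt\ell$. Set
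\[
\varphi_i:=\frac{\gamma(h-P_ih)}{k(i)\,\sigma_i}\ \text{ for active }i,\qquad\varphi_i:=0\ \text{ otherwise}.
\]
For $z\in\R^{SA}$ define
\[
P^z_i(s'):=P_i(s')\big(1+t\,\kappa(z_i)\,\varphi_i(s')\big).
\]
For active $i$ we have $P_i\varphi_i=0$, $P_i\varphi_i^2=1/k(i)$ and $\|\varphi_i\|\le H/\sigma_i$, so that $|t\kappa(z_i)\varphi_i|\le1/2$. Hence $P^z$ is a kernel in $\cN(8t^2\ell)$. The vector $\xi^z:=\gamma(P^z-P)h$ equals $t\sigma_i\kappa(z_i)$ at active pairs and vanishes elsewhere.

We draw $z$ from the standard Gaussian prior and then draw the data $Y=(Y_{ij})$ from $P^z$. The posterior has the form required by Lemma \ref{lem:couple}, with
\[
\Lambda_Y(z)=\sum_i\sum_{j\le nk(i)}\log\big(1+t\kappa(z_i)\varphi_i(Y_{ij})\big).
\]
Given $z$, the partial derivatives of $\Lambda_Y$ are independent. For active $i$, the $i$th derivative is a sum of $nk(i)$ independent terms
\[
\frac{t\kappa'(z_i)\varphi_i(Y_{ij})}{1+t\kappa(z_i)\varphi_i(Y_{ij})}.
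\]
Each term has mean zero, variance at most $2t^2/k(i)$, and absolute value at most $2tH/\sigma_i$. Applying Lemma \ref{lem:dominate} conditionally on $z$ gives
\begin{equation}\label{eq:score}
m:=t\sigma\nabla\Lambda_Y(z)\ \preceq\ 9t^2\sqrt n\,\sigma Z+6t^2HZ|Z| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

Take $t=21/\sqrt{\fn}$ and $\theta=8t^2\ell$. For large $C_0$, all the kernels $P^z$ lie in $\cN(C_0\ell/\fn)$, and $L\theta\le c\beps\le c$ with $c$ as small as we wish. Call $z$ \emph{typical} if $\|z\|\le\sqrt{2\ell}$. This has prior probability at least $1-\delta$.

\begin{lemma}\label{lem:reduce}
If $z$ is typical and $\pihat$ is $\eps$-optimal for $P^z$, then $\pihat$ is $2\beps$-good for $t\sigma z$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:transfer} twice, with $Q=P$, $Q'=P^z$, $v=\xi^z$, $w=0$, $\eta=8\sqrt{L\theta}+\beps$ and $B=2L\eta$. Hypotheses (i) and (iii) follow from \eqref{eq:close} and Lemma \ref{lem:first}.

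First let $W=V^\star_{P^z}-h$ and $\omega^\star=(1-\gamma)W$. By \eqref{eq:shape} and Lemma \ref{lem:first}, $\|\omega^\star\|\le8\sqrt{L\theta}$, which gives (ii). Every policy $\pi$ has nonnegative residual, so
\[
\ip{x^\pi_s}{\xi^z-\Delta}\le\omega^\star(s)+22\beta.
\]
Next let $W=V^{\pihat}_{P^z}-h$. Its normalization lies between $\omega^\star-\beps$ and $\omega^\star$, so (ii) holds again. The residual of $\pihat$ is zero, and hence
\[
\ip{x^{\pihat}_s}{\xi^z-\Delta}\ge\omega^\star(s)-\beps-22\beta.
\]

For typical $z$, the vectors $\xi^z$ and $t\sigma z$ differ only at inactive pairs, and there by at most $H\theta$. Thus $\pihat$ is $(\beps+44\beta+2H\theta)$-good for $t\sigma z$. Since $\beta\le12L\theta+\beps\sqrt{2L\theta}$, this quantity is at most $2\beps$.
\end{proof}

Suppose that the algorithm is correct on every $P^z$. Draw $Y$ from its marginal law and let $\pihat$ be the output on $Y$. For each value of $Y$, fix the coupling of Lemma \ref{lem:couple} for the posterior. Draw a standard Gaussian vector $Z$ independently of $(Y,\pihat)$. Then draw $z^+$ and $z^-$ from the conditional law of the posterior variable, given that the Gaussian variable in the coupling equals $Z$ and $-Z$, respectively.

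Each triple $(z^\pm,Y,\pihat)$ has the law of the experiment in Appendix \ref{sec:construction}. The vectors $m^\pm:=t\sigma(z^\pm\mp Z)$ satisfy $m^\pm\preceq m$ and
\begin{equation}\label{eq:antithetic}
t\sigma z^++t\sigma z^-=m^++m^- .
\end{equation}
By \eqref{eq:score} and Lemma \ref{lem:gauss}(b), for each sign and with probability at least $1-\delta$,
\[
\Psi(m^\pm)\le C\big(t^2\sqrt{n\fn}+t^2H\ell/\beps\big)\le C\big(C_0^{-1/2}+C_0^{-1}\big)\le1 .
\]
Combining this with Lemma \ref{lem:reduce}, there is an event of probability at least $1-6\delta$ on which, for both signs, $\Psi(m^\pm)\le1$ and $\pihat$ is $2\beps$-good for $t\sigma z^\pm$.

Let $a^\pi_s(v):=\ip{x^\pi_s-x^\star_s}{v}-\ip{x^\pi_s}{\Delta}$. This is affine in $v$, vanishes for $\pi=\pi^\star$, and is at most $\beps$ when $\Psi(v)\le1$. On the event above, for all $\pi$ and $s$,
\[
a^\pi_s(t\sigma z^+)\le a^{\pihat}_s(t\sigma z^+)+2\beps,\qquad 0\le a^{\pihat}_s(t\sigma z^-)+2\beps .
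\]
Adding these inequalities and using \eqref{eq:antithetic} gives
\[
a^\pi_s(t\sigma z^+)\le a^{\pihat}_s(m^+)+a^{\pihat}_s(m^-)+4\beps\le6\beps .
\]
Hence $\Psi(t\sigma z^+)\le6$ with probability at least $1-6\delta$. But $z^+$ is standard Gaussian, so Lemma \ref{lem:gauss}(a) gives $\Psi(t\sigma z^+)\ge7$ with probability at least $10\delta$. This contradiction proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:avglower}}

We may assume $H>0$, since otherwise $G=0$. Use the construction with $\delta=1/n$, so that $\ell=\ell_n$, and with $t=1/(18\sqrt n)$. Put $\theta=4\ell/n$. Then $P^z\in\cN(\ell/n)\subseteq\cN(\theta)$, and the assumption on $n$ gives $D\theta\le1/64$. Each $P^z$ has the same support as $P$ and is therefore communicating. Let $F^z(v)$ be the maximum of $\ip{x}{v-\Delta}$ over occupancies $x$ under $P^z$. Define the box
\[
\mathcal B:=\big\{v:|v|\le\sqrt{\theta\Var_P[h]/2}+H\theta\big\}.
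\]

\begin{lemma}\label{lem:gain}
For all $z$ and all $v\in\mathcal B$, we have $|F^z(v)-F(v)|\le C(D\theta)^{3/4}$.
\end{lemma}
\begin{proof}
By \eqref{eq:close} and Lemma \ref{lem:first}, $\ip{x}{|v|}\le8\sqrt{H\theta}\le1$ for all occupancies under $P$ or $P^z$. Since $P$ is communicating, there is a vector $W$ with
\[
w+W=\max_a\,(v-\Delta+PW),\qquad w:=F(v),
\]
and we have $|w|\le8\sqrt{H\theta}$.

We next bound the span of $W$. Shift $h$ into $[-H,0]$ and put $U=W+h$. The optimality equation gives $PU-U\le\rho^\star+w-r-v\le2+|v|$. By the AM--GM inequality and \eqref{eq:square},
\[
|v|\le q^P_h/H+1\le(Ph^2-h^2)/H+3 .
\]
Thus $f=U-h^2/H$ satisfies $Pf-f\le5$, and \eqref{eq:span} gives $\spn(W)\le5D+2H\le7D$.

Now apply Lemma \ref{lem:transfer} with $Q=P^z$, $Q'=P$, $B=7D$ and $\eta=8\sqrt{H\theta}+448D\theta$. Every policy has nonnegative residual, and a greedy policy has residual zero. Hence $|F^z(v)-w|\le22\beta\le C(D\theta)^{3/4}$.
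\end{proof}

Let $x(z)$ be the occupancy of the output $\pihat$ from $s$ under $P^z$. The next step uses integration by parts as in the van Trees inequality \citep{GL95}.

\begin{lemma}\label{lem:parts}
$\E\ip{x(z)}{t\sigma z}\le\E\ip{x(z)}{m}+2t^2H$.
\end{lemma}
\begin{proof}
Condition on $Y$ and on the randomness of the algorithm, which fixes $\pihat$. The recurrent classes of $\pihat$ under $P^z$ do not depend on $z$. Let $i=(s',a)$. If $s'$ is transient, then $x_i\equiv0$. Otherwise Kac's formula gives
\[
x_i(z)=\frac{\alpha\,\pihat(a\mid s')}{T},\qquad T=1+\sum_{a':\,\pihat(a'\mid s')>0}\pihat(a'\mid s')\,P^z_{s'a'}\tau .
\]
Here $\alpha$ is the probability of ever reaching $s'$ from $s$, and $\tau\ge0$ is the vector of expected times to hit $s'$ from within its recurrent class. Neither $\alpha$ nor $\tau$ depends on $z_i$.

For active $i$ we have $|\partial_iP^z_i|\le(2tH/\sigma_i)P^z_i$, and so $|\partial_iT|\le(2tH/\sigma_i)T$. For inactive $i$ nothing depends on $z_i$. In all cases,
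\[
t\sigma_i\,|\partial_ix_i(z)|\le2t^2H\,x_i(z).
\]
Integration by parts against the posterior density gives $\E[(z_i-\partial_i\Lambda_Y(z))\,x_i(z)]=\E[\partial_ix_i(z)]$. Multiply by $t\sigma_i$ and sum over $i$.
\end{proof}

Let $\mathrm{dist}(v)$ be the distance in $\|\cdot\|$ from $v$ to $\mathcal B$, which is a convex function of $v$. Since $F$ and $F^z$ are $1$-Lipschitz, Lemma \ref{lem:gain} gives
\begin{equation}\label{eq:allv}
|F^z(v)-F(v)|\le C(D\theta)^{3/4}+2\,\mathrm{dist}(v)\qquad\text{for all }v.
\end{equation}
We have $\sigma\le H$, $\E\|Z\|^2\le C\ell$ and $\sum_i\E(|Z_i|-\sqrt{2\ell})_+\le SAe^{-\ell}\le1/n$. Together with \eqref{eq:score} and the definition of inactive pairs, these imply
\begin{equation}\label{eq:small}
\E\|\xi^z-t\sigma z\|+\E\,\mathrm{dist}(t\sigma z)+\E\,\mathrm{dist}(m)\le CH\ell/n .
\end{equation}
By \eqref{eq:shape}, the suboptimality of $\pihat$ at $s$ under $P^z$ is $F^z(\xi^z)-\ip{x(z)}{\xi^z-\Delta}$. Using \eqref{eq:small}, Lemma \ref{lem:parts}, the definition of $F^z$, and then \eqref{eq:allv}, we find that its expectation is at least
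\begin{align*}
\E F^z(t\sigma z)-\E\ip{x(z)}{m-\Delta}-CH\ell/n
&\ge\E F^z(t\sigma z)-\E F^z(m)-CH\ell/n\\
&\ge G(t)-\E F(m)-C(D\theta)^{3/4}.
\end{align*}
Since $9t^2\sqrt n=t/2$, \eqref{eq:score} gives $\E F(m)\le G(t/2)+CH\ell/n$. The function $G$ is convex with $G(0)=0$, so $G(t/2)\le G(t)/2$. The expected suboptimality under the prior is therefore at least $G(t)/2-C(D\ell/n)^{3/4}$, and the same bound holds for some $P^z$. \qed

\section{Proof of Proposition \ref{prop:example}}

Let $p=1-\gamma$, $K=\lceil L^2/\eps^2\rceil$ and $\psi(u)=1/(1-\gamma+\gamma u)$, so that $L/2\le\psi(p)\le2L/3$. The states are a root, the states $1,\dots,K$, and two absorbing states $\bot$ and $\top$. The rewards at $\bot$ and $\top$ are chosen to give them values $0$ and $\psi(p)+4\eps$. At a state $i\le K$, action $1$ has reward $1$ and moves to $\bot$ with probability $p$, otherwise staying at $i$. Action $2$ has reward $0$ and moves to $\bot$. At the root the reward is $0$, action $1$ moves to a uniformly random state in $\{1,\dots,K\}$, and action $2$ moves to $\top$. Then $V^\star(i)=\psi(p)$, and action $1$ at the root has gap $4\gamma\eps\ge2\eps$.

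\paragraph{The complexity}
The only nonzero entries of $\sigma$ are at the pairs $(i,1)$, where they have a common value $\sigma_0\le\sqrt L$. Write $z_i$ for the corresponding coordinates. The ratio defining $\Psi$ is linear-fractional in the occupancy, so it suffices to consider deterministic policies. From state $i$, the ratio is at most $\sigma_0|z_i|$. From the root it vanishes unless the policy takes action $1$. If the policy then takes action $2$ exactly on $I\subseteq\{1,\dots,K\}$, the ratio is at most
\[
\frac{\gamma\psi(p)\sigma_0\,|\sum_{i\notin I}z_i|/K}{\eps+\gamma\psi(p)|I|/K}\le\sqrt L\,\Big(\frac{|\sum_{i\le K}z_i|}{\sqrt K}+\|z\|\Big).
\]
Hence $\fw^2\le CL\log(2SA)$ and $\fr^2\le4L$, so $\fn\le CL\ell$.

\paragraph{The plug-in policy}
Let $\hat p_i$ be the empirical exit probability at $i$, and let $\hat\mu$ be the empirical next-state distribution of action $1$ at the root. The plug-in policy takes the wrong action at the root whenever $X:=\sum_i\hat\mu(i)\psi(\hat p_i)$ exceeds $\psi(p)+4\eps$.

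Since $np\ge1$, we have $\E(\hat p_1-p)^4\le C(p/n)^2$, and H\"older's inequality gives $\E|\hat p_1-p|\ge c\sqrt{p/n}$. Let $U=1/\psi(\hat p_1)$, whose mean is $u\le2/L$. By the Cauchy--Schwarz inequality,
\[
\E X-\psi(p)=\frac{\E[(U-u)^2/U]}{u^2}\ge\frac{(\E|U-u|)^2}{u^3}\ge\frac{c_1L^2}{n}
\]
for an absolute constant $c_1>0$. This bias is at least $8\eps$ when $n\le c_1L^2/(8\eps)$. Since $\psi$ is $L^2$-Lipschitz,
\[
\Var(X)=\E\Big[\sum_i\hat\mu(i)^2\Big]\Var(\psi(\hat p_1))\le\Big(\frac1n+\frac1K\Big)\frac{L^3}{n}.
\]
By Chebyshev's inequality, $\Prob(X\le\psi(p)+4\eps)\le C(1/L+n/(KL))\le C(1+\eps)/L$. This is at most $1/2$ under the assumptions on $L$ and $\eps$. \qed

\end{document}
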